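# Polylogarithmic Complexity in Fixed Dimension of Exchange Algorithms for Minimum Volume Enclosing Ellipsoids and Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exchange algorithm for the minimum-volume enclosing ellipsoid problem repeatedly solves the problem on a subset and adds a farthest point. We show that it reaches accuracy $\epsilon$ in $O(\ln^{n(n+1)/2}(1/\epsilon))$ iterations on every compact set spanning $\mathbb R^n$, with a constant that depends only on $n$. Some instances need $\Omega(\ln^{\lfloor n^2/4\rfloor}(1/\epsilon))$ iterations.

We also determine the worst-case complexity, in fixed dimension $d$, of three classical methods when they retain all their cuts or points. It is $\Theta(\ln^d(1/\epsilon))$ for the exchange method with uniformly bounded slacks, and $\Theta(\ln^{d+1}(1/\epsilon))$ for Kelley's method on Lipschitz convex functions ($d\ge2$). Both results assume that ties are broken by a fixed convex criterion, such as least norm. The complexity is $\Theta(\ln^d(1/\epsilon))$ for the fully corrective Frank-Wolfe method on differentiable convex functions over arbitrary compact convex sets ($d\geq3$). Earlier bounds of this generality were powers of $1/\epsilon$.

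**Keywords:** Minimum-volume ellipsoids, D-optimal design, exchange algorithm, Kelley's cutting-plane method, fully corrective Frank-Wolfe algorithm.

## 1 Introduction

Let $\mathcal X$ be a compact set, finite or infinite, that spans $\mathbb R^n$. The smallest ellipsoid of the form $\{x: x^THx\le n\}$ that contains $\mathcal X$ solves the minimum-volume enclosing ellipsoid (MVEE) problem

$$(P)\qquad \min_{H\succ0}\ -\ln\det H\quad\text{subject to}\quad x^THx\le n\ \text{ for all }x\in\mathcal X .$$

A *design* is a finitely supported probability measure $u$ on $\mathcal X$ for which $M(u):=\sum_x u_xxx^T$ is nonsingular. The dual of $(P)$ is the D-optimal design problem

$$(D)\qquad \max_u\ g(u):=\ln\det M(u).$$

Write $H(u):=M(u)^{-1}$. As in [1], a design is *$\epsilon$-primal feasible* if $x^TH(u)x\le(1+\epsilon)n$ throughout $\mathcal X$. In that case $u$ and $H(u)/(1+\epsilon)$ are optimal to within $n\epsilon$.

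The Frank-Wolfe method and its away-step version, due to Wolfe [28] and Atwood [2], find such a design in $O(n\ln n+n/\epsilon)$ iterations from a suitable start [16, 18, 26]. Ahipasaoglu, Sun and Todd [1] proved that, for finite $\mathcal X$, away steps give a bound proportional to $\ln(1/\epsilon)$. They pointed out that its constants depend on the data, so that it does not improve the global bound. Their experiments also showed a large gain from the active-set strategy of Sun and Freund [25], and they proposed combining the two ideas. The later linear and superlinear rates of Zhao [29] and of Li et al. [20] also involve constants that depend on the data.

We study the basic active-set strategy, which solves $(P)$ on a subset, adds a point that is farthest outside the resulting ellipsoid, and repeats. Exchange algorithms of this kind have long been used in optimal design [8, 18, 24]. The known rates are of order $1/\epsilon$ in general, and linear with data-dependent constants on finite sets.

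In Section 2 we prove that this algorithm needs only $O(\ln^{n(n+1)/2}(1/\epsilon))$ iterations. The constant does not depend on the points, on their number, or on the starting subset. The subproblems may be solved approximately, for example by the Wolfe-Atwood method.

The proof uses very little about ellipsoids. In Section 3 we apply it to three general methods:

- the exchange method of semi-infinite programming [3];
- the cutting-plane method of Kelley [15] and of Cheney and Goldstein [5];
- the fully corrective Frank-Wolfe method, or simplicial decomposition [12, 27].

Section 4 gives matching examples. For fixed dimension $d$, with all cuts or points retained, the worst-case iteration counts are as follows.

| Method | Assumptions | Iterations |
|---|---|---|
| Exchange method | convex objective, affine constraints with slacks at most $G$, consistent tie-breaking | $\Theta(\ln^d(G/\epsilon))$ |
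| Kelley's method, $d\ge2$ | convex objective, Lipschitz constant times diameter at most $G$, consistent tie-breaking | $\Theta(\ln^{d+1}(G/\epsilon))$ |
| Fully corrective Frank-Wolfe, $d\ge3$ | differentiable convex objective that varies by at most $V$ on a compact convex set | $\Theta(\ln^d(V/\epsilon))$ |

The upper bounds hold for every $d\ge1$. Consistent tie-breaking is defined in Section 3. It holds if the subproblems have unique solutions, or if the solution of least norm is always chosen. Section 4 also gives MVEE instances that need $\Omega(\ln^{\lfloor n^2/4\rfloor}(1/\epsilon))$ iterations. So for $n\ge3$ the exchange algorithm has no data-independent linear rate.

We know of no earlier bound for these methods that is better than a power of $1/\epsilon$ and covers all instances of an arbitrary fixed dimension. For the exchange method, packing arguments give $O(\epsilon^{-d})$ [21], and strong convexity with a Slater point gives $O(1/\epsilon)$ [22]. For Kelley's method, a well-known example of Nemirovski [11, Section XV.1.1] takes $\epsilon^{-\Omega(d)}$ iterations. That example chooses badly among tied minimizers, and our result shows that every example with such growth must do so.

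For the fully corrective method, the general bound is $O(1/\epsilon)$ for smooth objectives [13]. Linear rates are known for strongly convex objectives on polytopes, with constants depending on the polytope [19], and under nondegeneracy assumptions [4, 7]. The lower bounds in [9, 13] let the dimension grow with $1/\epsilon$. The lower bound in [10] holds in fixed dimension but concerns the method without corrective steps. In one variable the exchange method is the Newton-Dinkelbach iteration, whose logarithmic complexity is known [23].

Our results concern the dependence on $\epsilon$ of these particular methods. The constants in the upper bounds are of order $2^{O(d^2\ln d)}$, and cutting-plane methods that query a central point have much better guarantees; see [14] and its references.

## 2 Algorithm and analysis for the MVEE problem

The algorithm has parameters $0<\epsilon\le1$, $0<\theta\le1$ and

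$$0\le\delta\le\frac{\theta^2\epsilon^2}{10n}.\tag{1}$$

It starts from any finite set $S_1\subseteq\mathcal X$ that spans $\mathbb R^n$. Iteration $k$ consists of three steps.

1. Find a design $u^k$ on $S_k$ such that $H_k:=H(u^k)$ satisfies $x^TH_kx\le(1+\delta)n$ for all $x\in S_k$.
2. Let $\epsilon_k:=\max_{x\in\mathcal X}x^TH_kx/n-1$. Stop if $\epsilon_k\le\epsilon$.
3. Obtain $S_{k+1}$ by adding to $S_k$ a finite nonempty set of points of $\mathcal X$, each satisfying $x^TH_kx\ge(1+\theta\epsilon_k)n$.

The classical algorithm has $\delta=0$ and $\theta=1$. Throughout the paper we count only the iterations that do not stop.

We first isolate the properties that the analysis uses. Say that a vector $y$ *satisfies* a set $A$ of vectors if $a^Ty\le0$ for every $a\in A$.

Let $d\ge1$, $0<\theta\le1$ and $R\ge1$. An *exchange sequence* with parameters $(d,\theta,R)$ consists of vectors $z_1,\dots,z_N\in\mathbb R^{d+1}$ and finite nonempty sets $A_1,\dots,A_N\subset\mathbb R^{d+1}$ such that:

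- **(E1)** $a^Tz_k\ge\theta$ for all $k$ and all $a\in A_k$;
- **(E2)** $z_j$ satisfies $A_k$ whenever $j>k$;
- **(E3)** $-R\le a^Tz_j\le1$ for all $j,k$ and all $a\in A_k$;
- **(E4)** for each $k$, no point of $\operatorname{conv}\{z_1,\dots,z_k\}$ satisfies $A_1\cup\dots\cup A_k$.

In our applications, $z_k$ is the $k$th iterate in homogeneous coordinates, divided by its largest constraint violation. The set $A_k$ holds the constraints added at that iteration. Property (E4) says that these constraints cut off the whole convex hull of the past iterates.

**Lemma 2.1** *Any $N$ initial iterations of the algorithm give an exchange sequence of length $N$ with parameters $(n(n+1)/2,\ \theta/2,\ 2/\epsilon)$.*

**Proof:** Work with pairs consisting of a symmetric matrix and a scalar, using the trace inner product on matrices. Put

$$z_k:=\frac{(H_k,\ (1+\delta)n)}{n\epsilon_k},\qquad A_k:=\{(xx^T,-1): x\text{ is added at iteration }k\}.$$

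The inner product of $(xx^T,-1)$ with $z_j$ is $(x^TH_jx-(1+\delta)n)/(n\epsilon_j)$. Since $\epsilon_j>\epsilon$ and $\delta\le\theta\epsilon/2$, properties (E1)–(E3) follow from the three steps.

For (E4), recall weak duality. If $H\succ0$ and $x^THx\le n$ on the support of $u$, then $\operatorname{Tr}(HM(u))\le n$. The arithmetic-geometric mean inequality then gives $-\ln\det H\ge g(u)$.

Let $x$ be added at iteration $j$, and set $\eta:=\theta\epsilon$ and $\tau:=\eta/((1+\eta)n)$. Form $u^+$ by adding mass $\tau$ at $x$ to $u^j$ and normalizing. As in Khachiyan [16],

$$g(u^+)-g(u^j)=\ln(1+\tau x^TH_jx)-n\ln(1+\tau)\ge\ln(1+\eta)-\frac{\eta}{1+\eta}\ge\frac{\eta^2}{8}>n\delta .$$

Hence every $H\succ0$ that is feasible for the points of $S_{j+1}$ has

$$-\ln\det H>g(u^j)+n\delta\ge-\ln\det\frac{H_j}{1+\delta}.\tag{2}$$

A point of $\operatorname{conv}\{z_1,\dots,z_k\}$ is a positive multiple of $(H,n)$, where $H$ is a convex combination of the matrices $H_j/(1+\delta)$, $j\le k$. This $H$ is positive definite and feasible for $S_1$. If the point satisfied $A_1\cup\dots\cup A_k$, then $H$ would be feasible for $S_{k+1}$, and (2) would hold for every $j\le k$. That contradicts the convexity of $-\ln\det$. □

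To bound the length of an exchange sequence, define

$$C(d,\theta):=6(d+1)\Big(1+\frac{2d}{\theta}\Big)^{d+1},\qquad q:=\Big\lfloor\tfrac12C(d,\theta)(1+\ln R)\Big\rfloor.\tag{3}$$

Properties (E1)–(E3) alone allow the length to be a power of $R$, because a constraint can have a very large slack at earlier iterates. The next lemma shows that the length is logarithmic in $R$ when those slacks are bounded.

**Lemma 2.2** *Suppose $a_1,\dots,a_T,y_1,\dots,y_T\in\mathbb R^{d+1}$ satisfy $|a_t^Ty_s|\le R$ for all $s,t$, and*

$$a_t^Ty_t\ge\theta,\qquad a_t^Ty_s\le0\ \ (s>t),\qquad |a_t^Ty_s|\le d\ \ (s<t).$$

*Then $T\le q-2$.*

**Proof:** Work in the span of the $y_s$, replacing each $a_t$ by its orthogonal projection onto it. For $t=0,\dots,T$, define a norm on this space by

$$\|a\|_t:=\max\Big\{\max_{s\le t}|a^Ty_s|,\ \ R^{-1}\max_{s\le T}|a^Ty_s|\Big\}.$$

The unit balls satisfy $K_0\supseteq K_1\supseteq\dots\supseteq K_T=R^{-1}K_0$.

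Fix $t<t'$. For $t<i\le t'$ we have $\|a_i\|_t\le d$. For $t<i<j\le t'$ we have

$$\|a_j-a_i\|_{t'}\ge(a_j-a_i)^Ty_j\ge\theta .$$

The sets $a_i+(\theta/2)K_{t'}$, $t<i\le t'$, therefore have disjoint interiors and lie in $(d+\theta/2)K_t$. With $\kappa:=(1+2d/\theta)^{d+1}\ge9$, this gives

$$(t'-t)\operatorname{vol}K_{t'}\le\kappa\operatorname{vol}K_t .$$

Since $\lfloor3\kappa\rfloor\ge2.8\kappa$, the logarithm of the volume falls by more than 1 over any $\lfloor3\kappa\rfloor$ consecutive steps. Its total fall is at most $(d+1)\ln R$. Thus

$$T<3\kappa\big(1+(d+1)\ln R\big)\le3\kappa(d+1)(1+\ln R)-3\kappa<q-2.\qquad\square$$

**Lemma 2.3** *Let an interval $W$ of indices of an exchange sequence be split into $q$ consecutive nonempty intervals. Then one of these intervals, $I$, other than the first, has the following property: some point of $\operatorname{conv}\{z_j: j\in W,\ j<\min I\}$ satisfies $A_k$ for every $k\in I$.*

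**Proof:** Suppose that the property fails for $I$. By the minimax theorem, some convex combination $h$ of the vectors in $\bigcup_{k\in I}A_k$ has $h^Tz_j>0$ for all $j\in W$ with $j<\min I$. By Carathéodory's theorem for cones, and after rescaling $h$, we may assume that the combination has at most $d+1$ terms.

Let $a$ be a term of largest weight $\alpha$, so that $\alpha\ge1/(d+1)$. For each such $j$, (E3) gives

$$0<h^Tz_j\le\alpha\,a^Tz_j+1-\alpha ,$$

and hence $-d\le a^Tz_j\le1$.

If the property failed for all $q-1$ intervals after the first, we could choose such a vector $a_t\in A_{k_t}$ from each of them, with $k_1<\dots<k_{q-1}$. Put $y_t:=z_{k_t}$. By (E1)–(E3) and the bound just proved, these vectors satisfy the hypotheses of Lemma 2.2 with $T=q-1$. This is a contradiction. □

We now apply Lemma 2.3 at $d$ nested scales and finish with Radon's argument for Helly's theorem. A related combination of triangular patterns with a Helly property is used, for graph algorithms, by Fabiański et al. [6].

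**Proposition 2.1** *Every exchange sequence with parameters $(d,\theta,R)$ has length*

$$N<\big(C(d,\theta)(1+\ln R)\big)^d.$$

**Proof:** It suffices to show that $N<2q^d$. Suppose otherwise, and let $W_0:=\{1,\dots,2q^d\}$.

For $r=1,\dots,d$, split $W_{r-1}$ into $q$ equal intervals, and let $W_r$ be the one supplied by Lemma 2.3. Let $J_r$ be the part of $W_{r-1}$ that precedes $W_r$. The lemma gives a point

$$y_r\in\operatorname{conv}\{z_j:j\in J_r\}\quad\text{that satisfies }A_i\text{ for all }i\in W_r .$$

The last interval has the form $W_d=\{k,k+1\}$. Put $J_{d+1}:=\{k\}$, $y_{d+1}:=z_k$ and $y_{d+2}:=z_{k+1}$. The intervals $J_1,\dots,J_{d+1}$ partition $\{1,\dots,k\}$ in order. We claim that

$$y_r\text{ satisfies }A_i\quad\text{whenever }i\in J_t\text{ and }t\ne r.\tag{4}$$

For $t<r$ this follows from (E2). For $t>r$ it follows from $J_t\subseteq W_{t-1}\subseteq W_r$.

The $d+2$ vectors $y_r$ lie in $\mathbb R^{d+1}$, so they are linearly dependent. By (E4), the origin is not in $\operatorname{conv}\{z_1,\dots,z_N\}$. A dependence must therefore have coefficients of both signs, and we can write

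$$w:=\sum_{r\in I}\beta_ry_r=\sum_{r\in I'}\beta_ry_r$$

with $I$ and $I'$ disjoint and nonempty, and with every $\beta_r>0$.

Each $t\le d+1$ is missing from at least one of $I$ and $I'$. Using the corresponding expression for $w$ together with (4), we see that $w$ satisfies $A_i$ for all $i\in J_t$. So $w$ satisfies $A_1\cup\dots\cup A_k$.

The index $d+2$ is also missing from one of the two sets. Hence $w$ is a positive multiple of a point of $\operatorname{conv}\{z_1,\dots,z_k\}$. This contradicts (E4). □

Lemma 2.1 and Proposition 2.1 give the following result.

**Theorem 2.1** *Let $d:=n(n+1)/2$, let $0<\epsilon,\theta\le1$, and let $\delta$ satisfy (1). For every compact set $\mathcal X$ spanning $\mathbb R^n$ and every finite spanning subset $S_1$, the exchange algorithm stops with an $\epsilon$-primal feasible design after fewer than*

$$\big(C(d,\theta/2)\,(1+\ln(2/\epsilon))\big)^d$$

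*iterations.* □

In particular, one bound covers a continuous design space and all its spanning discretizations. The optimal design need not be unique, and the set of contact points may be infinite.

## 3 The exchange, Kelley, and Frank-Wolfe methods on general convex sets

Let $X\subseteq\mathbb R^d$ be convex, let $\varphi$ be a convex function on $X$, and let $\mathcal L$ be a family of affine functions. Consider

$$(S)\qquad\min_{p\in X}\ \varphi(p)\quad\text{subject to}\quad\ell(p)\le0\ \text{ for all }\ell\in\mathcal L .$$

We assume that the largest violation $F(p):=\sup_{\ell\in\mathcal L}\ell(p)$ is finite on $X$.

The exchange method starts from $X_1:=X$. At iteration $k$ it finds a minimizer $p_k$ of $\varphi$ over $X_k$, which we assume exists, and stops if $F(p_k)\le\epsilon$. Otherwise it obtains $X_{k+1}$ by imposing a finite nonempty set of further constraints $\ell\in\mathcal L$, each with $\ell(p_k)\ge\theta F(p_k)$. The final point is $\epsilon$-feasible, and its objective value is at most the optimal value of $(S)$.

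We say that ties are broken *consistently* if there is a fixed list $\Phi=(\varphi,\varphi_2,\dots,\varphi_m)$ of convex functions such that each $p_k$ is the unique lexicographic minimizer of $\Phi$ over $X_k$. The case $m=1$ is that of unique minimizers. The choice $\varphi_2(p)=\|p\|^2$ gives the least-norm rule, and the coordinate functions give the lexicographic rule.

**Theorem 3.1** *Suppose that $\ell\ge-G$ on $X$ for all $\ell\in\mathcal L$, and that ties are broken consistently. For $0<\epsilon\le G$, the exchange method stops after fewer than $\big(C(d,\theta)(1+\ln(G/\epsilon))\big)^d$ iterations.*

**Proof:** Put $z_k:=(p_k,1)/F(p_k)$, and let $A_k$ consist of the coefficient vectors of the constraints added at iteration $k$. Then (E1)–(E3) hold with $R=G/\epsilon$.

A point of $\operatorname{conv}\{z_1,\dots,z_k\}$ is a positive multiple of $(p,1)$ for a convex combination $p=\sum_{j\le k}\beta_jp_j$. The functions in $\Phi$ are convex and the sets $X_j$ are nested. Hence, in the lexicographic order,

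$$\Phi(p)\le\sum_j\beta_j\Phi(p_j)\le\Phi(p_k).$$

If $(p,1)$ satisfied $A_1\cup\dots\cup A_k$, then $p\in X_{k+1}\subseteq X_k$, and uniqueness would give $p=p_k$. But $p_k\notin X_{k+1}$. So (E4) holds, and Proposition 2.1 applies. □

Next, let $f$ be a convex function on a compact convex set $X\subset\mathbb R^d$, with minimum value $f^*$. Suppose that an oracle returns subgradients $s(y)$ satisfying

$$|s(y)^T(x-y)|\le G\quad\text{for all }x,y\in X.\tag{5}$$

Kelley's method starts from any $x_0\in X$. For $k\ge1$ it takes $x_k$ to be a minimizer over $X$ of the model

$$f_k(x):=\max_{0\le j<k}\big\{f(x_j)+s(x_j)^T(x-x_j)\big\}.$$

It stops when $f(x_k)-f_k(x_k)\le\epsilon$, which certifies that $f(x_k)-f^*\le\epsilon$. Here consistent tie-breaking means that, among the minimizers of $f_k$, the point $x_k$ is the unique lexicographic minimizer of a fixed list of convex functions.

**Theorem 3.2** *Suppose that (5) holds and that ties are broken consistently. For $0<\epsilon\le G$, Kelley's method stops after fewer than $\big(C(d+1,1)(1+\ln(G/\epsilon))\big)^{d+1}$ iterations.*

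**Proof:** The pairs $(x_k,f_k(x_k))$ are the iterates of the exchange method for minimizing $t$ over the convex set

$$\{(x,t):x\in X,\ f_1(x)\le t\le f^*\},$$

subject to the constraints $f(y)+s(y)^T(x-y)-t\le0$, $y\in X$. On this set every constraint function is at least $-G$. The largest violation at $(x,t)$ is $f(x)-t$, and it is attained at $y=x$. Apply Theorem 3.1 in dimension $d+1$ with $\theta=1$. □

The assumption on ties cannot be omitted. Following Nemirovski's example [11], let $X$ be the unit ball in $\mathbb R^d$ with $d\ge3$, and let

$$f(x)=\max\{|e_1^Tx|,\ \|x\|-1+2\epsilon\}.$$

After the cuts at $\pm e_1$, every unit vector orthogonal to $e_1$ minimizes the model. At such a point $f-f^*=2\epsilon$, and the new cut removes only a cap of radius $O(\sqrt\epsilon)$ from the set of minimizers. So one can go on choosing such points for $\Omega(\epsilon^{-(d-2)/2})$ iterations. Property (E4) fails here, because the convex hull of the iterates contains points that have not been cut off.

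Finally, let $f$ be convex and differentiable on an open convex set containing a compact convex set $X\subset\mathbb R^d$. The fully corrective Frank-Wolfe method starts from a finite nonempty set $S_1\subseteq X$. At iteration $k$ it takes any minimizer $x_k$ of $f$ over $\operatorname{conv}S_k$, and stops if

$$\gamma_k:=\max_{v\in X}\nabla f(x_k)^T(x_k-v)\le\epsilon .$$

This test certifies that $f(x_k)-f^*\le\epsilon$. Otherwise the method forms $S_{k+1}$ by adding a finite nonempty set of points $v\in X$, each with $\nabla f(x_k)^T(x_k-v)\ge\theta\gamma_k$.

**Theorem 3.3** *Let $f$ and $X$ be as above, with $\max_Xf-\min_Xf\le V$. For $0<\epsilon\le V$, the fully corrective Frank-Wolfe method stops after fewer than $\big(C(d,\theta)(1+\ln(V/\epsilon))\big)^d$ iterations.*

**Proof:** Put

$$z_k:=\frac{(\nabla f(x_k),\ \nabla f(x_k)^Tx_k)}{\gamma_k},\qquad A_k:=\{(-v,1):v\text{ is added at iteration }k\}.$$

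Then $(-v,1)^Tz_j=\nabla f(x_j)^T(x_j-v)/\gamma_j$. Property (E1) is the rule for adding points, and (E2) is the first-order optimality condition for $x_j$. Convexity gives

$$\nabla f(x_j)^T(x_j-v)\ge f(x_j)-f(v)\ge-V,\tag{6}$$

so (E3) holds with $R=V/\epsilon$.

Suppose that $y\in\operatorname{conv}\{z_1,\dots,z_k\}$ satisfies $A_1\cup\dots\cup A_k$. The affine function $v\mapsto(-v,1)^Ty$ is nonpositive on $S_1$ by optimality of the $x_j$, so it is nonpositive on all of $\operatorname{conv}S_{k+1}$.

On the other hand, a point added at iteration $k$ gives a descent direction at $x_k$. Hence $f(x_{k+1})<f(x_j)$ for all $j\le k$. By the first inequality in (6), the affine function is positive at $x_{k+1}$. This contradiction proves (E4), and Proposition 2.1 applies. □

The values $f(x_k)$ are nonincreasing, so the theorem gives the rate

$$f(x_k)-f^*\le V\exp\big(1-k^{1/d}/C(d,\theta)\big).$$

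This bound involves no Lipschitz constant for the gradient, no growth condition on $f$, and no geometric constant of $X$.

## 4 Worst-case examples

Our examples force the iterates to count in base $B$. They follow the idea of Klee and Minty [17], in which a deformed product is rescaled so that a greedy rule takes a long path. Because no constraint is ever discarded, each repetition of an inner loop needs new constraints, and these must be satisfied during all earlier repetitions.

In this section the dimension is fixed, and constants hidden in $O(\cdot)$ depend only on it. We write $e$ for the vector of ones, and call the functions $1-p_1,\dots,1-p_d$ the *bounds*.

**Lemma 4.1** *Let $d\ge1$ and $B\ge2$ be integers, and let $N:=B^d-1$. There are points $p^0,\dots,p^N\ge e$ in $\mathbb R^d$, affine functions $\ell_1,\dots,\ell_N$, and a number $\Lambda=2^{O(B)}$, $\Lambda\ge1$, with the following properties.*

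*(a) We have $\ell_j(p^k)\le0$ for $j\le k$. For $k<N$, the unique largest function at $p^k$ is $\ell_{k+1}$, and $\ell_{k+1}(p^k)\ge1/\Lambda$.*

*(b) For each $k$ there are functions $t_1,\dots,t_d$, chosen from $\ell_1,\dots,\ell_k$ and the bounds, whose only common zero is $p^k$. For every $\gamma\in(0,1]^d$ there are $\lambda_r\in(0,\Lambda]$ with*

$$\gamma^T(p^k-p)=\sum_{r=1}^d\lambda_rt_r(p)\quad\text{for all }p.$$

*(c) Each $\ell_j$ involves one variable or two consecutive variables. Its coefficients, including the constant term, and the coordinates of every $p^k$ are at most $\Lambda$ in absolute value.*

*(d) There is a vector $\bar p>0$ with $e^T\bar p=1$ along which every $\ell_j$ and every bound has derivative at most $-1/\Lambda$.*

**Proof:** Put $w_m:=2B(m+1)$, and adopt the conventions $p_0:=0$ and $P_0(0):=0$. For $r=1,\dots,d$, define a strictly increasing integer sequence $P_r(m)$, $0\le m<B^r$, by $P_r(0):=1$ and

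$$P_r(mB+i):=P_r(mB)+i\qquad(1\le i<B),$$

$$P_r((m+1)B):=P_r(mB)+B-1+w_m\big(P_{r-1}(m+1)-P_{r-1}(m)\big).$$

All these integers are bounded by a polynomial in $B$. Let $p^k_r:=P_r(\lfloor k/B^{d-r}\rfloor)$.

Each $j\in\{1,\dots,N\}$ has a unique representation $j=(mB+i)B^{d-r}$ with $1\le r\le d$, $0\le m<B^{r-1}$ and $1\le i<B$. Define

$$c_{r,m,i}(p):=P_r(mB)+i+w_m\big(p_{r-1}-P_{r-1}(m)\big)-p_r,\qquad\ell_j:=3^{-i-B(d-r)}c_{r,m,i}.$$

Fix $k$ and $r$, and write $\lfloor k/B^{d-r}\rfloor=m'B+i'$ with $0\le i'<B$. Thus $i'$ is the $r$th of the $d$ base-$B$ digits of $k$. With $\Delta_s:=P_{r-1}(s+1)-P_{r-1}(s)\ge1$, the recursion gives

$$c_{r,m,i}(p^k)=\begin{cases}
i-i'-\sum_{s=m}^{m'-1}\big[B-1+(w_s-w_m)\Delta_s\big]\ \le0,&m<m',\\[3pt]
i-i',&m=m',\\[3pt]
i-i'+\sum_{s=m'}^{m-1}\big[B-1-(w_m-w_s)\Delta_s\big]\ <0,&m>m'.
\end{cases}\tag{7}$$

The last inequality uses $w_m-w_s\ge2B$.

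So the functions that are positive at $p^k$ are exactly those with $m=m'$ and $i>i'$, and all of them have index $j>k$. For a given $r$ with $i'<B-1$, the unique largest has $i=i'+1$ and value $3^{-i'-1-B(d-r)}$. This value is greatest for the last position $r$ at which $k$ has a digit below $B-1$. The corresponding function is $\ell_{k+1}$, and its value is at least $3^{-Bd}$. This proves (a).

For (b), choose $t_r$ as follows:

- if $i'\ge1$, take the $\ell_j$ corresponding to $(r,m',i')$;
- if $i'=0<m'$, take the one corresponding to $(r,m'-1,B-1)$;
- if $i'=m'=0$, take the bound $1-p_r$.

In the first two cases $j\le k$. In every case $t_r(p^k)=0$, by (7) or because $P_r(0)=1$. Therefore

$$t_r(p)=\omega_r\big[b_r(p_{r-1}-p^k_{r-1})-(p_r-p^k_r)\big]$$

with $3^{-Bd}\le\omega_r\le1$ and $0\le b_r\le2B^d$. This system is triangular, so $p^k$ is its only zero. The required identity holds with $\lambda_r=\mu_r/\omega_r$, where $\mu_d=\gamma_d$ and $\mu_r=\gamma_r+b_{r+1}\mu_{r+1}$.

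Part (c) is clear from the definitions. For (d), take $\bar p_r$ proportional to $(4B^d)^r$ and use $w_m\le2B^d$. Each quantity that $\Lambda$ must bound is at most $3^{Bd}$ times a polynomial in $B$. □

**Theorem 4.1** *For each fixed dimension there is a constant $c>0$ such that, for every sufficiently small $\epsilon$, the following instances exist. They depend on $\epsilon$, and the algorithms use $\theta=1$.*

*(a) For $d\ge1$, an instance of $(S)$ with $G=1$ and unique subproblem solutions, on which the exchange method takes at least $c\ln^d(1/\epsilon)$ iterations.*

*(b) For $n\ge2$, a finite set $\mathcal X\subset\mathbb R^n$ and a spanning subset $S_1$, on which the algorithm of Section 2 with $\delta=0$ takes at least $c\ln^{\lfloor n^2/4\rfloor}(1/\epsilon)$ iterations.*

*(c) For $d\ge2$, an instance and starting point for Kelley's method, with $G=1$, such that $f(x_k)-f^*>\epsilon$ for all $k\le c\ln^{d+1}(1/\epsilon)$. The models have unique minimizers during these iterations.*

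*(d) For $d\ge3$, an instance and starting set for the fully corrective Frank-Wolfe method, with $V=1$, such that $f(x_k)-f^*>\epsilon$ for all $k\le c\ln^d(1/\epsilon)$.*

**Proof:** In each case we construct, for every $B$, a run of the required order in $B$ along which the relevant violation or error, after normalization, is at least $2^{-O(B)}$. The theorem follows by taking $B=\lfloor c'\ln(1/\epsilon)\rfloor$ for a small constant $c'>0$.

**(a)** Take $X=[1,\Lambda]^d$, $\varphi(p)=e^Tp$ and $\mathcal L=\{\ell_1,\dots,\ell_N\}$. By parts (a) and (b) of Lemma 4.1, $p^k$ is the unique minimizer once $\ell_1,\dots,\ell_k$ have been imposed. The next constraint is then $\ell_{k+1}$, with violation at least $1/\Lambda$. Dividing all constraints by $(d+1)\Lambda^2$ gives $G=1$.

**(b)** Split the coordinates of $\mathbb R^n$ into blocks of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$, and use Lemma 4.1 with $d=n_1n_2=\lfloor n^2/4\rfloor$.

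For $p\in\mathbb R^d$, let $[p]$ be the $n_1\times n_2$ matrix obtained by writing $p$ along the rows, alternately from left to right and from right to left. Consecutive coordinates then share a row or a column. For a number $\sigma\in(0,1]$ to be chosen, put

$$Q(p):=\begin{pmatrix}I&\sigma[p]\\ \sigma[p]^T&I\end{pmatrix},\qquad\kappa:=\frac1{4\Lambda}.$$

Let $t(p)=a^Tp+b$ be one of the $\ell_j$ or one of the bounds. By Lemma 4.1(c), $[a]$ has rank one, $\kappa\|a\|\le1/2$ and $|\kappa\sigma b|\le1/4$. We can therefore choose $x_t=(y,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ with

$$2yz^T=\kappa[a],\qquad\|y\|^2+\|z\|^2=1+\kappa\sigma b .$$

This choice gives

$$x_t^TQ(p)x_t=1+\kappa\sigma\,t(p).\tag{8}$$

The *block points* are the vectors $e_i$ and the vectors $(e_i\pm e_j)/\sqrt2$ with $i\ne j$ in the same block. They satisfy $x^TQ(p)x=1$ for every $p$. Let $S_1$ consist of the block points and the points $x_t$ for the bounds. Let $\mathcal X:=S_1\cup\{x_{\ell_1},\dots,x_{\ell_N}\}$.

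We claim that $nQ$, where $Q:=Q(p^k)$, solves $(P)$ for $S_1\cup\{x_{\ell_1},\dots,x_{\ell_k}\}$. It satisfies the constraints by (8).

Put $Z:=\sigma[p^k]$, and suppose that $d\sigma^2\Lambda^2\le1/2$. Then $Q\succ0$, and the diagonal blocks of $Q^{-1}$ are $I+O(\sigma^2\Lambda^2)$. Its upper off-diagonal block is

$$-Z(I-Z^TZ)^{-1}=-(Z+ZZ^TZ+\cdots)=-2\sigma\Lambda[\gamma]$$

for some $\gamma\in(0,1]^d$.

Apply Lemma 4.1(b) to this $\gamma$, and set $\nu_r:=4\sigma\Lambda\lambda_r/\kappa\le16\sigma\Lambda^3$. Since $\sum_r\lambda_r\nabla t_r=-\gamma$, the matrix

$$Q^{-1}-\sum_{r=1}^d\nu_rx_{t_r}x_{t_r}^T$$

is block diagonal. It equals $I+O(\sigma\Lambda^3)$. Choose $\sigma$ to be a sufficiently small constant multiple of $\Lambda^{-3}$. The matrix is then diagonally dominant with positive diagonal, so it is a nonnegative combination of the matrices $xx^T$ for block points $x$.

We have written $Q^{-1}=\sum_x\nu_xxx^T$ with $\nu\ge0$ and with $x^TQx=1$ on the support of $\nu$. Multiplying by $Q$ and taking traces gives $\sum_x\nu_x=n$. Thus $u=\nu/n$ is a design with $H(u)=nQ$, and weak duality proves the claim.

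When $\delta=0$, the matrix found in Step 1 is the unique solution of the subproblem. By (8) and Lemma 4.1(a), the algorithm therefore adds $x_{\ell_1},\dots,x_{\ell_N}$ one at a time. Each of these iterations has $\epsilon_k\ge\kappa\sigma/\Lambda=2^{-O(B)}$.

**(c)** We place $B-1$ small copies of the counter along a parabola, and use additional cuts to move from each copy to the next.

*Cuts between the copies.* Put $\tau_s:=4^{-s}$ and $v_s:=\tau_se_1+\tau_s^2e_d$. For $1\le s\le B$ define

$$\eta_s(x):=e_d^Tx-2\tau_se_1^Tx+\tau_s^2,\qquad\phi_s(x):=\tau_s\big(\eta_s(x)-2\tau_s^2\big).$$

Since $\eta_i(v_s)=(\tau_i-\tau_s)^2$, we have

$$\frac{\phi_i(v_s)}{\tau_s^3}\ \begin{cases}\le-64,&i<s,\\=-2,&i=s,\\=7/64,&i=s+1,\\\le4/64,&i>s+1.\end{cases}$$

Let $\rho:=\tau_B^3/64$, and for $0\le s<B$ let $U_s$ be the ball of radius $\rho$ about $v_s$. The gradients of the $\phi_i$ have norm at most 1, and those of the $\eta_i$ have norm at most 2. Hence:

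- on $U_s$, the unique largest $\phi_i$ is $\phi_{s+1}$, and $\phi_{s+1}\ge\rho$;
- on $U_s$ with $s\ge1$, we have $\phi_i\le\phi_s\le-\tau_s^3$ for $i\le s$;
- $\eta_s\ge\rho$ at the origin and on every $U_i$ with $i\ne s$;
- $|\phi_i|\le1/2$ at the origin and on every $U_s$.

*The copies.* Let $E$ be the linear map that replaces the last coordinate of a vector by minus the sum of the others. For $1\le s<B$ define

$$\pi_s(x):=\beta\eta_s(x)\bar p+\alpha E(x-v_s).$$

Then $e^T\pi_s(x)=\beta\eta_s(x)$. So $\pi_s(x)$ determines $\eta_s(x)$, then the first $d-1$ coordinates of $x$, and then the last. Thus $\pi_s$ is an affine bijection with $\pi_s(v_s)=0$. For $\beta\ge\alpha$, the linear part of its inverse has norm $O(1/\alpha)$.

Choose $\alpha=2^{O(B)}$ so large that, for every $\beta\geq\alpha$, all the points $x^{s,k}:=\pi_s^{-1}(p^k)$ lie in $U_s$. Then choose $\beta=2^{O(B)}$, with $\beta\ge\max\{\alpha,d\}$, so large that

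$$\pi_s(x)\ge e\quad\text{and}\quad\ell_j(\pi_s(x))\le-1\ \text{ for all }j\tag{9}$$

whenever $x=0$ or $x\in U_i$ with $i\ne s$. This is possible by Lemma 4.1(d), because at such points $\beta\eta_s(x)\ge\beta\rho$, while $\alpha E(x-v_s)$ has norm $O(\alpha)$.

Define

$$\psi_{s,j}:=\phi_s+2\Lambda\,\ell_j\circ\pi_s\qquad(1\le s<B,\ 1\le j\le N).$$

Let $f$ be the maximum of all the affine *pieces* $\phi_s$ and $\psi_{s,j}$. Let $X$ be the convex hull of $0$, $v_0$ and all the $x^{s,k}$. Then $\pi_s\ge e$ on $X$ for every $s$. At the points covered by (9) we have $\psi_{s,j}\le-3/2$, which is below every $\phi_i$.

*The run.* We claim that Kelley's method, started at $v_0$, visits

$$x^{1,0},\dots,x^{1,N},\ x^{2,0},\dots,x^{2,N},\ \dots,\ x^{B-1,N}.$$

The cuts at these points are forced. The unique largest piece is $\phi_1$ at $v_0$, and it is $\phi_{s+1}$ at $x^{s,N}$. At $x^{s,k}$ with $k<N$ it is $\psi_{s,k+1}$, whose value is at least $3/2$.

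It remains to check the minimizers. Suppose that the model consists of $\phi_1,\dots,\phi_s$, all the $\psi_{i,j}$ with $i<s$, and $\psi_{s,1},\dots,\psi_{s,k}$. Its value at $x^{s,k}$ is $\phi_s(x^{s,k})$.

For $x\in X$, put $p:=\pi_s(x)$ and $\nu:=\max\{0,\ell_1(p),\dots,\ell_k(p)\}$. The model at $x$ is at least $\phi_s(x)+2\Lambda\nu$. Lemma 4.1(b) with $\gamma=e$ gives

$$\phi_s(x)-\phi_s(x^{s,k})=\frac{\tau_s}\beta e^T(p-p^k)=-\frac{\tau_s}\beta\sum_r\lambda_rt_r(p)\ge-\Lambda\nu .$$

If $\nu>0$, the model at $x$ therefore exceeds $\phi_s(x^{s,k})$. If $\nu=0$, it does so unless every $t_r(p)$ is zero, that is, unless $x=x^{s,k}$. This proves the claim.

At $v_0$ and at each of these $(B-1)B^d$ iterates we have $f\ge\rho$, whereas $f^*\le f(0)<0$. The set $X$ has diameter at most 2, and the pieces have gradients of norm $2^{O(B)}$. Rescaling $f$ proves (c).

We record one more estimate. Since $\eta_B\ge0$ on $X$, we have $f^*\ge-2\tau_B^3$. Every model in the run has minimum at most $-\tau_{B-1}^3=-64\tau_B^3$. So these minima are at least $62\tau_B^3$ below $f^*$.

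**(d)** Take the instance of (c), before rescaling, in dimension $d-1\ge2$. Identify each piece $a^Tx+b$ with the point $(a,b)\in\mathbb R^d$, and let $K$ be the convex hull of these points. For $\mu>0$ define

$$h(a,b):=-\min_{x\in X}\big\{a^Tx+b+\tfrac\mu2\|x\|^2\big\}.$$

This function is convex and differentiable. Its gradient is $-(x(a),1)$, where $x(a)$ is the unique minimizer.

Let $S$ be a set of pieces and let $f_S$ be their maximum. By the minimax theorem,

$$\min_{\operatorname{conv}S}h=-\min_{x\in X}\big\{f_S(x)+\tfrac\mu2\|x\|^2\big\},$$

and at any minimizer $(a,b)$ on the left, $x(a)$ is the minimizer on the right. The Frank-Wolfe step over $K$ then selects the largest piece at $x(a)$.

A piecewise linear convex function with a unique minimizer on a polytope grows at least linearly away from that minimizer. So, for all sufficiently small $\mu$, the quadratic term changes none of the finitely many minimizers found in (c). The fully corrective method for $h$ on $K$, started from the piece $\phi_1$, therefore adds the same $(B-1)B^{d-1}$ pieces as Kelley's method.

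By the last estimate in (c), its error is at least $\rho$ during these iterations if $\mu$ is small. The variation of $h$ on $K$ is $2^{O(B)}$, uniformly for $\mu\le1$. Rescaling $h$ completes the proof. □

Theorem 4.1 shows that the exponents in Theorems 3.1–3.3 are optimal in the stated dimensions. For the MVEE problem, the optimal exponent lies between $\lfloor n^2/4\rfloor$ and $n(n+1)/2$, and we have not determined it. Our upper bounds require that every added constraint be violated by a fixed fraction of the maximum and that none be discarded. We do not know whether a polylogarithmic bound survives when inactive constraints are dropped at every iteration.

## References

[1] S. D. Ahipasaoglu, P. Sun, and M. J. Todd. Linear convergence of a modified Frank-Wolfe algorithm for computing minimum-volume enclosing ellipsoids. *Optimization Methods and Software*, 23:5–19, 2008.

[2] C. L. Atwood. Sequences converging to D-optimal designs of experiments. *The Annals of Statistics*, 1:342–352, 1973.

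[3] J. W. Blankenship and J. E. Falk. Infinitely constrained optimization problems. *Journal of Optimization Theory and Applications*, 19:261–281, 1976.

[4] K. Bredies, M. Carioni, S. Fanzon, and D. Walter. Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. *Mathematical Programming*, 205:135–202, 2024.

[5] E. W. Cheney and A. A. Goldstein. Newton's method for convex programming and Tchebycheff approximation. *Numerische Mathematik*, 1:253–268, 1959.

[6] G. Fabiański, M. Pilipczuk, S. Siebertz, and S. Toruńczyk. Progressive algorithms for domination and independence. In *Proceedings of STACS*, 2019.

[7] A. Flinth, F. de Gournay, and P. Weiss. On the linear convergence rates of exchange and continuous methods for total variation minimization. *Mathematical Programming*, 190:221–257, 2021.

[8] P. R. Gribik and K. O. Kortanek. Equivalence theorems and cutting plane algorithms for a class of experimental design problems. *SIAM Journal on Applied Mathematics*, 32:232–259, 1977.

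[9] B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

[10] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.

[11] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, Berlin, 1993.

[12] C. A. Holloway. An extension of the Frank and Wolfe method of feasible directions. *Mathematical Programming*, 6:14–27, 1974.

[13] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *Proceedings of ICML*, 2013.

[14] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. In *Proceedings of STOC*, 2020.

[15] J. E. Kelley, Jr. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8:703–712, 1960.

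[16] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21:307–320, 1996.

[17] V. Klee and G. J. Minty. How good is the simplex algorithm? In O. Shisha, editor, *Inequalities III*, pages 159–175. Academic Press, New York, 1972.

[18] P. Kumar and E. A. Yıldırım. Minimum volume enclosing ellipsoids and core sets. *Journal of Optimization Theory and Applications*, 126:1–21, 2005.

[19] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *Advances in Neural Information Processing Systems 28*, 2015.

[20] X. Li, J. Yu, J. Jiang, J. Gao, and A. Han. Beyond averaging in John ellipsoid approximation: High-accuracy algorithms in the leverage-score model. arXiv:2606.20082, 2026.

[21] A. Mutapcic and S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software*, 24:381–406, 2009.

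[22] A. Oustry and M. Cerulli. Convex semi-infinite programming algorithms with inexact separation oracles. *Optimization Letters*, 19, 2025.

[23] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proceedings of FOCS*, 1992.

[24] J. Schmid, P. Seufert, and M. Bortz. Adaptive discretization algorithms for locally optimal experimental design. Preprint, 2024.

[25] P. Sun and R. M. Freund. Computation of minimum volume covering ellipsoids. *Operations Research*, 52:690–706, 2004.

[26] M. J. Todd and E. A. Yıldırım. On Khachiyan's algorithm for the computation of minimum-volume enclosing ellipsoids. *Discrete Applied Mathematics*, 155:1731–1744, 2007.

[27] B. von Hohenbalken. Simplicial decomposition in nonlinear programming algorithms. *Mathematical Programming*, 13:49–68, 1977.

[28] P. Wolfe. Convergence theory in nonlinear programming. In J. Abadie, editor, *Integer and Nonlinear Programming*, pages 1–36. North-Holland, Amsterdam, 1970.

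[29] R. Zhao. An away-step Frank-Wolfe method for minimizing logarithmically-homogeneous barriers. arXiv:2305.17808, 2023.
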